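\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hn}{\mathbb{H}^n}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\oL}{\overline{L}}
\newcommand{\oX}{\overline{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\un}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Mean-square error bounds and exact penalties for rank constrained problems without calmness}
\author{Claude}
\date{Autonomous unpublished manuscript}

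\begin{document}
\maketitle

\begin{abstract}
Bi and Pan proved that, when a certain multifunction is calm, a rank constraint over a compact convex set $\Omega$ admits a Lipschitzian error bound and is exactly penalized by the sum of the trailing singular values. We replace calmness by a strictly weaker property: each point of $\Omega$ can be rounded at random to a feasible point, with bias and mean-square error linear in the penalty. This property is necessary and sufficient for the penalty to be exact, uniformly over objectives with Lipschitz gradient. We give a pointwise criterion for it, and prove it with explicit constants for balls, density matrices and correlation matrices under side constraints that can destroy calmness. For example, over complex density matrices with rank bound $\kappa$ and any $2\kappa$ linear constraints, the penalty is exact once its parameter exceeds the Lipschitz constant of the gradient. With $2\kappa+1$ constraints it can fail for every parameter.

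\medskip\noindent
{\bf AMS Subject Classifications: 90C26, 90C22, 90C31}
\end{abstract}

\section{Introduction}

Throughout, $\mathbb{X}$ is either $\R^{n_1\times n_2}$, with $n=\min(n_1,n_2)$, or the space $\Hn$ of self-adjoint $n\times n$ matrices over $\mathbb{K}\in\{\R,\mathbb{C}\}$. For a compact convex set $\Omega\subseteq\mathbb{X}$ and an integer $1\le\kappa<n$, we compare the problem
\begin{equation}\label{prob}
 \min\big\{f(X)\ |\ X\in\Omega,\ \rank(X)\le\kappa\big\}
\end{equation}
with its penalized version
\begin{equation}\label{pen}
 \min_{X\in\Omega}\big\{f(X)+\rho\,\theta(X)\big\},\qquad \theta(X):=\sum_{i=\kappa+1}^n\sigma_i(X).
\end{equation}
The feasible set $\F$ of \eqref{prob} is assumed nonempty, and $\F^*$ is its solution set. The penalty is \emph{exact} if the two problems have the same global solutions.

Gao and Sun \cite{GS} used \eqref{pen} to calibrate low-rank correlation matrices, allowing prescribed and bounded entries, and left its exactness open. Bi and Pan \cite{BP} introduced the multifunction $\Gamma(t)=\{X\in\Omega\,|\,\theta(X)=t\}$. They showed that $\Gamma$ is calm at $0$ for every point of $\F$ if and only if
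\begin{equation}\label{lip}
 \dist(X,\F)\le c\,\theta(X)\qquad(X\in\Omega)
\end{equation}
for some $c$, and they deduced exactness for Lipschitz objectives \cite[Theorems 2.1 and 3.1]{BP}. They verified \eqref{lip} for balls, density matrices and correlation matrices, in each case without side constraints.

Qian, Pan and Liu \cite{QPL} later gave normal cone criteria for calmness, and Qian, Pan, Bi and Qi \cite{QPBQ} proved Lipschitzian bounds for rank-one reformulations of the quadratic assignment problem. Yagishita and Gotoh \cite{YG} studied exactness at d-stationary points of composite problems. Wang, Xiao and Liu \cite{WXL} constructed a different exact penalty under a transversality condition. For general affine constraints, Chen, Sun and Zhang \cite{CSZ} obtained a H\"older error bound with a dimension-dependent exponent. Such a bound justifies a fractional power of the residual as a penalty, but not \eqref{pen} itself.

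For Lipschitz objectives calmness cannot be weakened, because exactness for $f=-\dist(\cdot,\F)$ implies \eqref{lip}. We show that the situation changes for smooth objectives, such as least squares losses. The right condition is then a \emph{mean-square error bound}. It follows from calmness, and it is equivalent to uniform exactness of \eqref{pen} (Theorems \ref{char} and \ref{exact}). For semidefinite sets, Theorem \ref{index} derives it from a pointwise condition that need only be checked where calmness fails.

We then add side constraints to the three classes of \cite{BP}. In the table below, $L$ bounds $\nabla f$, $\oL$ is the Lipschitz constant of $\nabla f$, and $\beta=\dim_\R\mathbb{K}$. The numbers $r,\mu,\varepsilon$ come from a positive definite point of $\Omega$ (Proposition \ref{graph}).
\begin{center}\small
\begin{tabular}{llll}
\hline
Base set & Side constraints & Exact for $\rho$ above & Can fail at\\ \hline
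nuclear ball, radius $\gamma$ & $p\le\kappa$ linear & $\gamma\oL$ & $p=\kappa+1$\\
density matrices & $p\le\beta\kappa$ linear & $\oL$ & $p=\beta\kappa+1$\\
correlation matrices & on blocks of order $\le\kappa$ & $L+n\oL$ & order $\kappa+1$\\
correlation matrices & on a graph of degree $d$, & $(7nL+13n^2\oL)/\varepsilon$ & $d=\kappa$\\
 & $\kappa>2d+(d-1)r/\mu$ & & \\ \hline
\end{tabular}
\end{center}
The first three rows need no constraint qualification, and their thresholds do not depend on the side constraints. Every row contains sets for which $\Gamma$ is not calm and the best error bound exponent is $1/2$ (Theorem \ref{sharp}). These results therefore cannot follow from \cite{BP}, from \cite{QPL}, or from any other criterion for calmness. The last row also shows that exactness for correlation matrices with constrained entries holds for sparse patterns and is false in general.

Several ingredients have earlier sources. Index conditions at abnormal points, and their treatment by penalization, come from the theory of Arutyunov \cite{Ar}. We apply them to the factorization of Burer and Monteiro \cite{BM}, and in Proposition \ref{graph} we use projected test directions in the manner of \cite{MMMO}. Lemma \ref{chord} is a randomized form of the rank reduction of Barvinok \cite{Ba} and Pataki \cite{Pa}; the new point is a choice of direction that controls the variance. Unbiased low-rank approximation without side constraints is studied in \cite{BCH}. The factor rounding in Proposition \ref{block} is related to exactness and convex hull results for quadratic matrix programs \cite{Be,WK}. The proofs below use only standard convex and matrix analysis.

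Our notation is as follows.
\begin{itemize}
\item $\ip{A}{B}=\operatorname{Re}\tr(A^*B)$. The Frobenius, spectral and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|$ and $\|\cdot\|_*$. Distances and projections $\Pi$ refer to $\|\cdot\|_F$. On vectors, $\|\cdot\|$ is the Euclidean norm.
\item $X_{[\kappa]}$ is a truncation of the singular value decomposition (SVD) of $X$ to $\kappa$ terms. Recall that $\theta(X)=\|X-X_{[\kappa]}\|_*=\min_{\rank Z\le\kappa}\|X-Z\|_*$.
\item $D$ is the diameter of $\Omega$, and $T=\max_{X\in\Omega}\|X\|_*$. The all-ones vector is $e$, and the $e_i$ are the coordinate vectors.
\item $f$ is \emph{smooth} if it is $C^1$ near $\Omega$ and $\nabla f$ is $\oL$-Lipschitz on $\Omega$. We put $L=\max_\Omega\|\nabla f\|_F$.
\item All random variables take finitely many values.
\end{itemize}

\section{Mean-square error bounds}

We say that $\Omega$ has a \emph{mean-square error bound with constants $(a,b)$}, where $a,b\ge0$, if for every $X\in\Omega$ there is a random matrix $Y$ with values in $\F$ such that
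\begin{equation}\label{ms}
 \|\E Y-X\|_F\le a\,\theta(X),\qquad \E\|Y-X\|_F^2\le b\,\theta(X).
\end{equation}
Thus $Y$ may lie at distance of order $\sqrt{\theta(X)}$ from $X$, provided that these displacements cancel on average. By contrast, calmness of $\Gamma$ at $0$ for $\oX\in\F$ means that \eqref{lip} holds for all $X\in\Omega$ near $\oX$. We shall use two dual descriptions of random rounding.

\begin{lemma}\label{dual}
Let $\mathcal{C}$ be a nonempty compact subset of a Euclidean space, and let $x$ be a point of that space.

{\rm(a)} Let $a,b\ge0$. There is a random $y\in\mathcal{C}$ with $\|\E y-x\|\le a$ and $\E\|y-x\|^2\le b$ if and only if
\[
 \min_{y\in\mathcal{C}}\big\{\ip{g}{y-x}+\tau\|y-x\|^2\big\}\le a\|g\|+b\tau\quad\text{for all $g$ and all $\tau\ge0$.}
\]

{\rm(b)} For $\delta>0$, the minimum $\omega_\delta(x;\mathcal{C})$ of $\delta\|\E y-x\|+\E\|y-x\|^2$ over random $y\in\mathcal{C}$ is attained, and
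\[
 \omega_\delta(x;\mathcal{C})=\max_{\|g\|\le\delta}\ \min_{y\in\mathcal{C}}\big\{\ip{g}{y-x}+\|y-x\|^2\big\}.
\]
\end{lemma}
\begin{proof}
The pairs $(\E y-x,\E\|y-x\|^2)$ form the compact convex set $\mathcal{M}=\operatorname{conv}\{(y-x,\|y-x\|^2)\,|\,y\in\mathcal{C}\}$. It misses the closed convex set $\{(u,t)\,|\,\|u\|\le a,\ t\le b\}$ if and only if the minimum of some functional $(g,\tau)$ on $\mathcal{M}$ exceeds its supremum on that set. The supremum is $a\|g\|+b\tau$ if $\tau\ge0$ and is infinite otherwise. This proves (a). Part (b) is the minimax theorem for $\ip{g}{u}+t$ with $\|g\|\le\delta$ and $(u,t)\in\mathcal{M}$.
\end{proof}

\subsection{Local error bounds}

As in \cite{BP}, ``local'' refers to points of $\Omega$. The first theorem expresses \eqref{ms} in terms of objective values, with the same constants.

\begin{theorem}\label{char}
The set $\Omega$ has a mean-square error bound with constants $(a,b)$ if and only if
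\begin{equation}\label{value}
 \min_{\F}f\le f(X)+\Big(a\|\nabla f(X)\|_F+\frac{b\oL}{2}\Big)\theta(X)
\end{equation}
for every smooth $f$ and every $X\in\Omega$. In that case
\begin{equation}\label{sqrt}
 \dist(X,\F)\le\sqrt{b\,\theta(X)}\qquad(X\in\Omega).
\end{equation}
The Lipschitzian bound \eqref{lip} implies a mean-square error bound with constants $(c,cD)$.
\end{theorem}
\begin{proof}
Since $\Omega$ is convex, $f(Y)\le f(X)+\ip{\nabla f(X)}{Y-X}+\frac{\oL}{2}\|Y-X\|_F^2$ for $X,Y\in\Omega$. If $Y$ satisfies \eqref{ms}, taking expectations gives
\begin{equation}\label{Ef}
 \E f(Y)\le f(X)+\Big(a\|\nabla f(X)\|_F+\frac{b\oL}{2}\Big)\theta(X),
\end{equation}
and \eqref{value} follows. Conversely, apply \eqref{value} to $f(Y)=\ip{G}{Y-X}+\tau\|Y-X\|_F^2$ and use Lemma \ref{dual}(a). The second inequality in \eqref{ms} gives \eqref{sqrt}. For the last assertion take $Y=\Pi_\F(X)$.
\end{proof}

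We next seek a pointwise criterion for compact sets of the form
\begin{equation}\label{form}
 \Omega=\{X\in\Hn_+\ |\ \Pp X\in K\}.
\end{equation}
Here $\Pp$ is the orthogonal projection onto a subspace $\mathcal{L}\subseteq\Hn$ of real dimension $m$, and $K\subseteq\mathcal{L}$ is closed and convex. Normal cones $N_K$ are taken within $\mathcal{L}$. The set of feasible factors
\[
 \V=\{U\in\mathbb{K}^{n\times\kappa}\ |\ UU^*\in\Omega\}
\]
is nonempty and compact. Let $X\in\Omega$ and $X_{[\kappa]}=VV^*$ with $V\in\mathbb{K}^{n\times\kappa}$. For a random $U\in\V$, put $Y=UU^*\in\F$ and $H=U-V$. Then
\[
 Y-VV^*=HV^*+VH^*+HH^*=HV^*+UH^*.
\]
Each of $\|U\|_F^2$, $\|V\|_F^2$ and $\theta(X)$ is at most $T$. Hence
\begin{equation}\label{transfer}
\begin{aligned}
 \|\E Y-X\|_F&\le\theta(X)+2\sqrt T\,\|\E H\|_F+\E\|H\|_F^2,\\
 \E\|Y-X\|_F^2&\le 2T\theta(X)+8T\,\E\|H\|_F^2.
\end{aligned}
\end{equation}
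So it suffices to round the factor $V$. When this cannot be done well, the next lemma supplies a multiplier.

\begin{lemma}\label{factor}
Let $X$ and $V$ be as above, and suppose that $\omega_\delta(V;\V)>\rho\,\theta(X)$ with $\delta,\rho>0$. Then there are $G,W\in\mathbb{K}^{n\times\kappa}$ and $S\in\mathcal{L}$, with $\|G\|_F\le\delta$ and $\|S\|_F=1$, such that
\begin{itemize}
\item[\rm(a)] $S\in N_K\big(\Pi_K(\Pp(WW^*))\big)$, and $\ip{S}{Z}\le\ip{SW}{W}$ for all $Z\in\Omega$;
\item[\rm(b)] $\|W-V\|_F^2-\delta\|W-V\|_F\le\rho\,\theta(X)$;
\item[\rm(c)] $2\rho SW=2(V-W)-G$;
\item[\rm(d)] $\|H\|_F^2+\rho\ip{S}{HH^*}\ge0$ whenever $\Pp(WH^*+HW^*)\in\R S$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $G$ attain the maximum in Lemma \ref{dual}(b). Put $\varphi(U)=\dist(\Pp(UU^*),K)$, and let $W$ minimize the coercive function
\[
 \Psi(U)=\ip{G}{U-V}+\|U-V\|_F^2+\rho\,\varphi(U)
\]
over $\mathbb{K}^{n\times\kappa}$. Since $\varphi(V)\le\|VV^*-X\|_F\le\theta(X)$, we have $\Psi(W)\le\Psi(V)\le\rho\theta(X)$. This gives (b). It also gives $W\notin\V$, because $\Psi\ge\omega_\delta(V;\V)$ on $\V$. Thus $\varphi(W)>0$, and we may define
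\[
 Z_0=\Pi_K(\Pp(WW^*)),\qquad S=\big(\Pp(WW^*)-Z_0\big)/\varphi(W)\in N_K(Z_0).
\]
For $Z\in\Omega$ we have $\ip{S}{Z-WW^*}=\ip{S}{\Pp Z-Z_0}-\varphi(W)\le0$. This proves (a).

The function $\|\Pp(UU^*)-Z_0\|_F$ majorizes $\varphi(U)$, equals it at $W$, and is $C^\infty$ near $W$. So $W$ remains a minimizer when this function replaces $\varphi$ in $\Psi$. The first-order condition for the new function is (c). If $\Pp(WH^*+HW^*)=\alpha S$, the majorant at $W+sH$ equals
\[
 \big\|(\varphi(W)+\alpha s)S+s^2\Pp(HH^*)\big\|_F=\varphi(W)+\alpha s+s^2\ip{S}{HH^*}+o(s^2).
\]
The second-order condition therefore gives (d).
\end{proof}

\begin{theorem}\label{index}
Let $\Omega$ be given by \eqref{form}. Suppose that each $\oX\in\F$ satisfies at least one of the following conditions:
\begin{itemize}
\item[\rm(C)] $\Gamma$ is calm at $0$ for $\oX$;
\item[\rm(I)] every nonzero $S\in N_K(\Pp\oX)$ with $S\oX=0$ has at least $m/(\beta\kappa)$ negative eigenvalues, counted with multiplicity.
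\end{itemize}
Then $\Omega$ has a mean-square error bound.
\end{theorem}
\begin{proof}
Suppose not. For each $k$ choose $X_k\in\Omega$ at which no random $Y\in\F$ satisfies \eqref{ms} with $a=b=k$. Then $\theta_k:=\theta(X_k)>0$. Also $k\theta_k<\max(D,D^2)$, since otherwise any constant $Y$ would do. Write $(X_k)_{[\kappa]}=V_kV_k^*$. Passing to a subsequence, we have $V_k\to\overline V$ and $X_k\to\oX=\overline V\,\overline V^*\in\F$. If (C) held at $\oX$, then $Y=\Pi_\F(X_k)$ would do for large $k$. So (I) holds at $\oX$.

The numbers $w_k=\omega_1(V_k;\V)$ are bounded, and \eqref{transfer} forces $w_k/\theta_k\to\infty$. Put $\rho_k=(w_k/\theta_k)^{1/3}$ and $\delta_k=1/\rho_k$. Then $\rho_k\theta_k=w_k/\rho_k^2\to0$, and for large $k$
\[
 \omega_{\delta_k}(V_k;\V)\ge\delta_kw_k=\rho_k^2\theta_k>\rho_k\theta_k.
\]
Let $W_k$ and $S_k$ be given by Lemma \ref{factor}. We may assume that $S_k\to S\ne0$. Part (b) of the lemma gives $W_k\to\overline V$. Part (a) then gives $S\in N_K(\Pp\oX)$, and part (c) gives $S\overline V=0$.

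Let $\mathcal{H}$ consist of the matrices in $\mathbb{K}^{n\times\kappa}$ whose columns lie in the negative spectral subspace of $S$. By (I), its real dimension is at least $m$. The condition $\Pp(W_kH^*+HW_k^*)\in\R S_k$ consists of $m-1$ real linear equations, so it has a solution $H_k\in\mathcal{H}$ with $\|H_k\|_F=1$. If $-\lambda$ is the negative eigenvalue of $S$ closest to zero, part (d) yields
\[
 -1/\rho_k\le\ip{S_k}{H_kH_k^*}\le-\lambda+\|S_k-S\|.
\]
This is false for large $k$.
\end{proof}

\begin{remark}
Condition (I) can hold with $m$ much larger than $\kappa$. Let $n$ be a power of $2$, and let $\mathcal{L}$ be spanned by $m$ distinct Pauli strings $A_1=I,A_2,\dots,A_m$, as in quantum tomography. Thus $\|A_i\|=1$ and $\ip{A_i}{A_j}=n\delta_{ij}$. Suppose that $\Omega$ contains a positive definite matrix $X^\circ$ with condition number $\chi$.

Let $S=\sum y_iA_i$ be as in (I), with positive and negative parts $S_\pm$ and with $n_-$ negative eigenvalues. From $\ip{S}{X^\circ}\le\ip{S}{\oX}=0$ we get $\tr S_+\le\chi\tr S_-$. Hence
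\[
 n\|y\|^2=\|S\|_F^2\le\|S\|_*\|S\|\le(1+\chi)\,n_-\|S\|^2\le(1+\chi)\,n_-\,m\|y\|^2.
\]
So (I) holds throughout $\F$ whenever $m\le\sqrt{2\kappa n/(1+\chi)}$.
\end{remark}

We now turn to explicit constants for the three classes. The first two rest on the following rounding procedure.

\begin{lemma}\label{chord}
Let $\A:\Hn\to\R^p$ be linear with $p\le\beta\kappa$, and let $X\in\Hn_+$. There is a random $Y\in\Hn_+$ with $\rank Y\le\kappa$, $\A Y=\A X$ and $\tr Y=\tr X$, such that
\[
 \E Y=X,\qquad\E\|Y-X\|_F^2\le2\tr(X)\,\theta(X).
\]
Moreover, there is a random $\xi\ge0$ with $\E\xi=2\theta(X)$ such that $\un{Y}\le\un{X}+\xi$ for every unitarily invariant norm with $\un{e_1e_1^*}=1$.
\end{lemma}
\begin{proof}
We first remove one eigenvalue. Let $P\succeq0$ have rank $\kappa$ and trace $\tau$, let $z$ be a unit vector with $Pz=0$, and let $\lambda>0$. Consider the traceless matrices
\[
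 \Delta=uz^*+zu^*+\alpha\,(zz^*-P/\tau),\qquad(u,\alpha)\in\operatorname{range}(P)\times\R.
\]
The parameter space has real dimension $\beta\kappa+1>p$, so $\A\Delta=0$ for some $(u,\alpha)\ne0$. On $\operatorname{range}(P)\oplus\mathbb{K}z$ we have
\begin{equation}\label{line}
 P+\lambda zz^*+s\Delta=\begin{pmatrix}(1-s\alpha/\tau)P&su\\ su^*&\lambda+s\alpha\end{pmatrix}.
\end{equation}
Regard $P$ as an invertible operator on its range. The determinant of \eqref{line} is $(1-s\alpha/\tau)^{\kappa-1}\det(P)\,q(s)$, where
\[
 q(s)=(1-s\alpha/\tau)(\lambda+s\alpha)-s^2u^*P^{-1}u.
\]
This quadratic has $q(0)=\lambda$ and leading coefficient $-h$, with
\[
 h=\frac{\alpha^2}{\tau}+u^*P^{-1}u\ge\frac{\alpha^2+\|u\|^2}{\tau}\ge\frac{\|\Delta\|_F^2}{2\tau}>0.
\]
So it has roots $s_-<0<s_+$ with $s_+|s_-|=\lambda/h$. Between the roots $q>0$, so $1-s\alpha/\tau$ cannot vanish and stays positive. By Schur complements, \eqref{line} is positive definite there. At $s_\pm$ it is therefore positive semidefinite, of rank at most $\kappa$.

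Let $s$ take the values $s_\pm$ with mean zero, and put $P'=P+\lambda zz^*+s\Delta$. Since $\E s^2=s_+|s_-|$,
\begin{equation}\label{step}
 \E P'=P+\lambda zz^*,\qquad\E\|P'-P-\lambda zz^*\|_F^2\le2\tau\lambda.
\end{equation}

A unitarily invariant norm of a positive semidefinite block matrix is at most the sum of the norms of its diagonal blocks. Indeed, $[B_1\ B_2]^*[B_1\ B_2]$ has the same nonzero eigenvalues as $B_1B_1^*+B_2B_2^*$. Put $y=\lambda+s\alpha\ge0$. Then $\E y=\lambda$ and $0\le1-s\alpha/\tau\le1+\lambda/\tau$. As $\un{P}\le\tau$, we get
\begin{equation}\label{stepnorm}
 \un{P'}\le\un{P}+\lambda+y.
\end{equation}
If instead $\rank P<\kappa$, take $P'=P+\lambda zz^*$ and $y=\lambda$. Then \eqref{step} and \eqref{stepnorm} still hold.

Now write $X=\sum_j\lambda_jz_jz_j^*$ with orthonormal $z_j$ and nonincreasing $\lambda_j$, and start from $P_\kappa=X_{[\kappa]}$. For $j=\kappa+1,\dots,\rank X$, obtain $P_j$ by applying the step to $(P_{j-1},z_j,\lambda_j)$. This is allowed because the range of $P_{j-1}$ lies in the span of $z_1,\dots,z_{j-1}$. Let $Y$ be the last matrix.

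The increments $P_j-P_{j-1}-\lambda_jz_jz_j^*$ sum to $Y-X$, are annihilated by $\A$ and by the trace, and have conditional mean zero. Their variances therefore add, and \eqref{step} gives the first assertion. Summing \eqref{stepnorm} and using $\un{X_{[\kappa]}}\le\un{X}$ gives the second.
\end{proof}

In the next four propositions, $K$ is an arbitrary closed convex set in the appropriate space.

\medskip\noindent
{\bf(1) Balls with linear side constraints.} Let $\un{\cdot}$ be a unitarily invariant norm on $\R^{n_1\times n_2}$, scaled so that $\un{e_1e_1^*}=1$, and let $\gamma>0$.

\begin{proposition}\label{ball}
Let $\Omega=\{X\,|\,\un{X}\le\gamma,\ \A X\in K\}$, where $\A:\R^{n_1\times n_2}\to\R^p$ is linear and $p\le\kappa$. For the nuclear norm, $\Omega$ has a mean-square error bound with constants $(0,2\gamma)$. If $0\in K$, then for every such norm it has one with constants $(2\sqrt\kappa,\,8\sqrt\kappa\,T)$.
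\end{proposition}
\begin{proof}
Let $X=U\Sigma V^*\in\Omega$ be a thin SVD. Apply Lemma \ref{chord} over $\R$ to $\Sigma$ and the map $Z\mapsto\A(UZV^*)$. Call the resulting matrix $Z$, and put $Y_0=UZV^*$. Then $\rank Y_0\le\kappa$, $\A Y_0=\A X$ and $\|Y_0\|_*=\|X\|_*$. Also $\E Y_0=X$ and $\E\|Y_0-X\|_F^2\le2T\theta(X)$. For the nuclear norm, take $Y=Y_0$.

If $0\in K$, take $Y=\gamma Y_0/\max(\gamma,\un{Y_0})$, which lies in $\F$. Since $\rank(Y-Y_0)\le\kappa$ and $\|\cdot\|\le\un{\cdot}$,
\[
 \|Y-Y_0\|_F\le\sqrt\kappa\,\max(\un{Y_0}-\gamma,0)\le\sqrt\kappa\,\xi.
\]
This bounds the bias by $2\sqrt\kappa\,\theta(X)$. We also have $\|Y-Y_0\|_F\le\|Y_0\|_*\le T$, so $\E\|Y-Y_0\|_F^2\le2\sqrt\kappa\,T\theta(X)$. Hence $\E\|Y-X\|_F^2\le4(1+\sqrt\kappa)T\theta(X)\le8\sqrt\kappa\,T\theta(X)$.
\end{proof}

\noindent
{\bf(2) Density matrices with linear side constraints.} Here the constants are absolute.

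\begin{proposition}\label{density}
Let $\Omega=\{X\in\Hn_+\,|\,\tr X=1,\ \A X\in K\}$, where $\A:\Hn\to\R^p$ is linear and $p\le\beta\kappa$. Then $\Omega$ has a mean-square error bound with constants $(0,2)$.
\end{proposition}
\begin{proof}
The matrix $Y$ of Lemma \ref{chord} takes its values in $\F$.
\end{proof}

\noindent
{\bf(3) Correlation matrices with constrained entries.} In this class the number of side constraints may be of order $n\kappa$. We begin with constraints on diagonal blocks, which may couple different blocks.

\begin{proposition}\label{block}
Partition $\{1,\dots,n\}$ into sets of sizes $\nu_1,\dots,\nu_q\le\kappa$, and write $X^{kl}$ for the corresponding blocks of $X$. Then
\[
 \Omega=\{X\in\Hn_+\ |\ \diag X=e,\ (X^{11},\dots,X^{qq})\in K\}
\]
has a mean-square error bound with constants $(1,2n)$.
\end{proposition}
\begin{proof}
Let $X\in\Omega$, $X_{[\kappa]}=VV^*$ and $N=X-VV^*\succeq0$. Put $t_k=\tr N^{kk}$, so that $\sum_kt_k=\theta(X)$. Let $V_k\in\mathbb{K}^{\nu_k\times\kappa}$ be the $k$th block of rows of $V$. Since $V_kV_k^*\preceq X^{kk}$, we can write $V_k=(X^{kk})^{1/2}C_k$ with $\|C_k\|\le1$.

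In a thin SVD of $C_k$, replace each of the $\nu_k$ singular values by a random sign having that value as its mean. Do this independently for different $k$. Because $\nu_k\le\kappa$, the resulting matrix $O_k$ satisfies $O_kO_k^*=I$, and $\E O_k=C_k$. Stack the blocks $U_k=(X^{kk})^{1/2}O_k$ into $U$. Then $Y=UU^*$ has the same diagonal blocks as $X$, so $Y\in\F$.

The matrices $H_k=U_k-V_k$ are independent and centered, and $\E\|H_k\|_F^2=\nu_k-\|V_k\|_F^2=t_k$. For $k\ne l$,
\[
 Y^{kl}-X^{kl}=H_kV_l^*+U_kH_l^*-N^{kl}.
\]
The mean of this block is $-N^{kl}$, so $\|\E Y-X\|_F\le\|N\|_F\le\theta(X)$. The three terms are pairwise orthogonal in expectation, and $\|N^{kl}\|_F^2\le t_kt_l$. Thus
\[
 \E\|Y^{kl}-X^{kl}\|_F^2\le t_k(\nu_l-t_l)+\nu_kt_l+t_kt_l=t_k\nu_l+\nu_kt_l.
\]
Summing over $k\ne l$ gives at most $2n\,\theta(X)$.
\end{proof}

The next result allows connected patterns of any size.

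\begin{proposition}\label{graph}
Let $\mathbb{K}=\R$, let $\mathcal{G}$ be a graph on $\{1,\dots,n\}$ with maximum degree $d\ge1$, and let
\[
 \Omega=\{X\in\Hn_+\ |\ \diag X=e,\ (X_{ij})_{ij\in\mathcal{G}}\in K\}.
\]
Let $X^\circ\in\Omega$ have smallest eigenvalue $\mu>0$, and put $r=\max_i\sum_{j:\,ij\in\mathcal{G}}|X^\circ_{ij}|$. If $\kappa>2d+(d-1)r/\mu$, then $\Omega$ has a mean-square error bound with constants
\[
 \Big(\frac{7n}{\varepsilon},\frac{26n^2}{\varepsilon}\Big),\qquad\varepsilon=\frac{\mu(\kappa-2d)-r(d-1)}{\kappa-d-1}.
\]
In particular, $\kappa>2d$ suffices when $I\in\Omega$.
\end{proposition}
\begin{proof}
The set $\Omega$ has the form \eqref{form}, with $\mathcal{L}$ the space of matrices supported on the diagonal and on $\mathcal{G}$. Put $\eta=(d-1)/(\kappa-2d)$. Then $r\eta+\varepsilon(1+\eta)=\mu\le1$, and $0<\varepsilon\le1$. Let $X\in\Omega$, $X_{[\kappa]}=VV^*$ and $\rho=3n/\varepsilon$. By \eqref{transfer} with $T=n$, it is enough to prove
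\[
 \omega_{\sqrt n}(V;\V)\le\rho\,\theta(X).
\]
Suppose this fails, and take $G,W,S$ from Lemma \ref{factor}.

Let $w_1,\dots,w_n\in\R^\kappa$ be the rows of $W$. Let $Q_i$ be the orthogonal projector onto $\{w_j\,|\,j=i\text{ or }ij\in\mathcal{G}\}^\perp$. Its rank $q_i$ is at least $\kappa-d-1\ge1$. Define
\[
 \Phi_{ij}=\tr(Q_iQ_j)/\sqrt{q_iq_j},
\]
so that $\Phi_{ii}=1$ and $\Phi_{ij}\le1$. For an edge $ij$, let $q_{ij}$ be the dimension of $\operatorname{range}Q_i\cap\operatorname{range}Q_j$. The closed neighborhoods of $i$ and $j$ both contain $i$ and $j$. Hence $q_{ij}\ge\kappa-2d$ and $q_i,q_j\le q_{ij}+d-1$. Since $\tr(Q_iQ_j)\ge q_{ij}$, it follows that
\[
 1\le1/\Phi_{ij}\le1+\eta\qquad(ij\in\mathcal{G}).
\]

Define a symmetric matrix $Z$ by
\[
 Z_{ij}=\begin{cases}(X^\circ_{ij}-\varepsilon S_{ij})/\Phi_{ij}&\text{if $i=j$ or $ij\in\mathcal{G}$,}\\ X^\circ_{ij}&\text{otherwise.}\end{cases}
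\]
Then $Z-X^\circ$ is the sum of a symmetric matrix with absolute row sums at most $r\eta$ and a matrix of Frobenius norm at most $\varepsilon(1+\eta)$. So $\|Z-X^\circ\|\le\mu$, and $Z\succeq0$. Write $Z=\sum_l\zeta^l(\zeta^l)^*$.

For $k=1,\dots,\kappa$, let $H^{lk}$ be the matrix whose $i$th row is $\zeta^l_i(Q_ie_k)^*/\sqrt{q_i}$. By the choice of $Q_i$, each $H=H^{lk}$ satisfies $\Pp(WH^*+HW^*)=0$. Moreover $\sum_{l,k}H^{lk}(H^{lk})^*$ is the entrywise product $Z\circ\Phi$. Summing Lemma \ref{factor}(d) over $l,k$ and then using part (a), we obtain
\[
 0\le\tr Z+\rho\ip{S}{Z\circ\Phi}=\tr Z+\rho\ip{S}{X^\circ}-\rho\varepsilon\le\tr Z+\rho\ip{SW}{W}-3n.
\]
But $\tr Z=n-\varepsilon\tr S\le n+\sqrt n\le2n$, and part (c) gives
\[
 \rho\ip{SW}{W}=\tfrac12\ip{2V-G}{W}-\|W\|_F^2\le\tfrac1{16}\|2V-G\|_F^2\le\tfrac{9}{16}n.
\]
This is a contradiction.
\end{proof}

\subsection{Global error bounds}

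The bounds extend to points outside $\Omega$. They also carry quadratic growth of $f$ from $\F$ to all of $\Omega$, without convexity of $f$. Given constants $(a,b)$ and a smooth $f$, we write
\[
 \overline\rho=aL+b\oL/2,\qquad f^*=\min_\F f.
\]

\begin{theorem}\label{global}
Suppose that $\Omega$ has a mean-square error bound with constants $(a,b)$. Then for every $X\in\mathbb{X}$,
\[
 \dist(X,\F)\le\dist(X,\Omega)+\sqrt{b\,\theta(X)+b\sqrt n\,\dist(X,\Omega)}.
\]
If $f$ is smooth and $f\ge f^*+\vartheta\dist(\cdot,\F^*)^2$ on $\F$ for some $\vartheta>0$, then for every $X\in\Omega$,
\[
 \dist(X,\F^*)\le\sqrt{b\,\theta(X)}+\sqrt{\big(f(X)+\overline\rho\,\theta(X)-f^*\big)/\vartheta}.
\]
\end{theorem}
\begin{proof}
The function $\theta$ is $1$-Lipschitz for the nuclear norm, so $\theta(\Pi_\Omega(X))\le\theta(X)+\sqrt n\,\dist(X,\Omega)$. Applying \eqref{sqrt} at $\Pi_\Omega(X)$ gives the first bound. For the second, let $Y$ satisfy \eqref{ms}. Then
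\[
 \dist(X,\F^*)\le\E\|Y-X\|_F+\E\dist(Y,\F^*)\le\sqrt{b\,\theta(X)}+\sqrt{(\E f(Y)-f^*)/\vartheta},
\]
and \eqref{Ef} finishes the proof.
\end{proof}

\section{Applications of mean-square error bounds}

We first prove exactness of the penalty, and then show how far the hypotheses of Section 2 are needed.

\subsection{Exact penalty without calmness}

\begin{theorem}\label{exact}
Suppose that $\Omega$ has a mean-square error bound with constants $(a,b)$, and let $f$ be smooth.
\begin{itemize}
\item[\rm(a)] For $\rho>\overline\rho=aL+b\oL/2$, problems \eqref{prob} and \eqref{pen} have the same global solutions.
\item[\rm(b)] If $\oX\in\F$ minimizes $f$ over $\{Y\in\F\,|\,\|Y-\oX\|_F\le\delta\}$ with $\delta>0$, then $\oX$ is a local solution of \eqref{pen} for $\rho\ge\overline\rho+4bL/\delta$. Any local solution of \eqref{pen} that lies in $\F$ is a local solution of \eqref{prob}.
\end{itemize}
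These conclusions hold in particular for the sets in Theorem \ref{index} and Propositions \ref{ball}--\ref{graph}.

Conversely, suppose that for some $c\ge0$ the penalty is exact for every smooth $f$ and every $\rho>c(L+\oL)$. Then $\Omega$ has a mean-square error bound with constants $(c,\,2c(D+1))$.
\end{theorem}
\begin{proof}
(a) By \eqref{value}, $f(X)+\rho\theta(X)\ge f^*+(\rho-\overline\rho)\theta(X)$ on $\Omega$. The objective of \eqref{pen} thus exceeds $f^*$ outside $\F$, and it equals $f$ on $\F$.

(b) Let $X\in\Omega$ with $\|X-\oX\|_F\le\delta/2$, and let $Y$ satisfy \eqref{ms}. If $\|Y-\oX\|_F\le\delta$, then $f(Y)\ge f(\oX)$. Otherwise $\delta<\|Y-\oX\|_F\le2\|Y-X\|_F$, and $f(Y)\ge f(\oX)-L\|Y-\oX\|_F$. In both cases
\[
 f(Y)\ge f(\oX)-(4L/\delta)\|Y-X\|_F^2.
\]
Taking expectations and using \eqref{Ef} gives $f(\oX)\le f(X)+(\overline\rho+4bL/\delta)\theta(X)$. The second statement holds because $\theta=0$ on $\F$.

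For the converse, fix $X\in\Omega$ and take $f(Y)=\ip{G}{Y-X}+\tau\|Y-X\|_F^2$ with $\tau\ge0$. Here $L\le\|G\|_F+2\tau D$ and $\oL=2\tau$. Exactness gives $\min_\F f\le\rho\theta(X)$ for all $\rho>c(L+\oL)$. Therefore
\[
 \min_\F f\le\big(c\|G\|_F+2c(D+1)\tau\big)\theta(X),
\]
and Lemma \ref{dual}(a) applies.
\end{proof}

\begin{remark}
In Proposition \ref{density} the rounding can be made deterministic. The intermediate matrices $P_j+\sum_{i>j}\lambda_iz_iz_i^*$ of Lemma \ref{chord} all lie in $\Omega$. At step $j$, choose the root $s_\pm$ that gives this matrix the smaller value of $f$. By \eqref{step}, $f$ increases by at most $\oL\lambda_j$. After at most $n-\kappa$ steps one obtains $\widehat X\in\F$ with $f(\widehat X)\le f(X)+\oL\,\theta(X)$. So for $\rho\ge\oL$, any point of \eqref{pen} can be converted into a feasible point of \eqref{prob} with no larger objective value.
\end{remark}

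\subsection{Failure of calmness and limits of exactness}

Call $\Omega$ \emph{degenerate} if no bound $\dist(X,\F)\le c\,\theta(X)^q$ with $q>1/2$ holds on $\Omega$. For such a set \eqref{lip} fails, and the exponent in \eqref{sqrt} cannot be improved. Call $\Omega$ \emph{inexact} if, for some objective $f(X)=\frac12\|X-C\|_F^2$, problem \eqref{prob} has a unique solution and this is not a local solution of \eqref{pen} for any $\rho$. One construction produces both kinds of sets.

\begin{lemma}\label{curve}
Let $\oX\in\F$, let $\ell$ be a linear functional and $\B$ a linear map on $\mathbb{X}$, and let $c>0$. Suppose that $|\ell(Y)|\le c\|\B Y\|$ for all $Y\in\F$ near $\oX$. Suppose also that for small $s>0$ there are $X(s)\in\Omega$ with
\[
 \|X(s)-\oX\|_F=O(s),\quad\theta(X(s))=O(s^2),\quad\B X(s)=0,\quad\ell(X(s))\ge s/c.
\]
Then $\Omega$ is degenerate and $\Omega\cap\ker\B$ is inexact.
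\end{lemma}
\begin{proof}
The points $Y(s)=\Pi_\F(X(s))$ tend to $\oX$. Hence
\[
 s/c\le|\ell(X(s)-Y(s))|+c\|\B(Y(s)-X(s))\|=O\big(\dist(X(s),\F)\big),
\]
so $\Omega$ is degenerate.

Next, $\B\oX=0$, and $\ell$ vanishes on $\F\cap\ker\B$ within some distance $\delta>0$ of $\oX$. Write $\ell=\ip{A}{\cdot}$ and take $C=\oX+tA$ with $0<t\|A\|_F<\delta/2$. Then
\[
 f(Y)-f(\oX)=\tfrac12\|Y-\oX\|_F^2-t\,\ell(Y-\oX)
\]
is positive for all $Y\in\F\cap\ker\B$ other than $\oX$. On the other hand, for each fixed $\rho$ we have $f(X(s))+\rho\theta(X(s))\le f(\oX)-ts/c+O(s^2)$.
\end{proof}

\begin{theorem}\label{sharp}
\begin{itemize}
\item[\rm(a)] Every ball $\{X\in\R^{n_1\times n_2}\,|\,\un{X}\le\gamma\}$ can be made degenerate by one homogeneous linear equation, and inexact by $\kappa+1$ such equations.
\item[\rm(b)] For $n\ge\kappa+2$, the set of density matrices can be made degenerate by one homogeneous linear equation, and inexact by $\beta\kappa+1$ such equations.
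\item[\rm(c)] For $\kappa\ge3$ and $n=\kappa+2$, the set of real correlation matrices can be made degenerate by prescribing the entries on a $4$-cycle. It can be made inexact by prescribing the entries on a graph of maximum degree $\kappa$. Both sets contain a positive definite $X^\circ$ for which $r$ and $\mu$ are absolute constants.
\item[\rm(d)] For $\kappa\ge2$ and $n=\kappa+1$, the set of real correlation matrices has an inexact compact convex subset.
\end{itemize}
\end{theorem}
\begin{proof}
In each case we apply Lemma \ref{curve} with $\oX=X(0)$.

(a) Impose $X_{\kappa+1,\kappa+1}=0$, and write the leading block of order $\kappa+1$ as $\left(\begin{smallmatrix}M&u\\ v^*&0\end{smallmatrix}\right)$. Let $X(s)$ have $M=tI_\kappa$, $u=v=se_1$ and all other entries zero, where $t>0$ is so small that $\un{X(0)}<\gamma$. Changing the entry $(\kappa+1,\kappa+1)$ to $s^2/t$ gives a matrix of rank $\kappa$. So $\theta(X(s))\le s^2/t$.

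For $Y\in\F$ near $\oX$ the block is singular and $M$ is close to $tI_\kappa$. Thus $v^*M^{-1}u=0$, that is, $u^*M^{-1}u=(u-v)^*M^{-1}u$. This implies $\|u\|=O(\|u-v\|)$. Take $\B Y=u-v$ and $\ell(Y)=u_1$.

(b) Impose $X_{\kappa+1,\kappa+1}=X_{\kappa+2,\kappa+2}$, and let
\[
 X(s)=\frac{1}{\kappa+2s^2}\Big[(e_1+se_{\kappa+1})(e_1+se_{\kappa+1})^*+\sum_{j=2}^\kappa e_je_j^*+s^2e_{\kappa+2}e_{\kappa+2}^*\Big].
\]
Then $X(s)\in\Omega$ and $\theta(X(s))\le s^2$. For a matrix $Y$, let $M$ be its leading block of order $\kappa$, and let $u,v\in\mathbb{K}^\kappa$ be the first $\kappa$ entries of columns $\kappa+1$ and $\kappa+2$. If $Y\in\F$ is near $\oX$, then $M$ is close to $I_\kappa/\kappa$ and its Schur complement vanishes. So $u^*M^{-1}u=v^*M^{-1}v$, and $\|u\|=O(\|v\|)$. Take $\ell(Y)=\operatorname{Re}u_1$ and $\B Y=v$, which has $\beta\kappa$ real components.

(c) Impose $X_{13}=X_{14}=X_{23}=X_{24}=1/\sqrt2$. Choose an orthonormal basis $g_0,g_1,g_2,x_5,\dots,x_{\kappa+2}$ of $\R^{\kappa+1}$. Put $\alpha=(2-2s^2)^{-1/2}$ and
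\[
 x_1=\sqrt{1-s^2}\,g_1+sg_0,\qquad x_2=\sqrt{1-s^2}\,g_1+sx_5,\qquad x_{3},x_4=\alpha g_1\pm\sqrt{1-\alpha^2}\,g_2.
\]
The Gram matrix $X(s)$ of $x_1,\dots,x_{\kappa+2}$ lies in $\Omega$. Since $X(s)-s^2e_1e_1^*$ has rank at most $\kappa$, we have $\theta(X(s))\le s^2$. Take $\ell(Y)=Y_{25}$ and $\B Y=(Y_{1j},Y_{3j},Y_{4j})_{j\ge5}$. Then $\B X(s)=0$ and $\ell(X(s))=s$.

Let $Y\in\F$ be near $\oX$, and write it as the Gram matrix of unit vectors $y_i\in\R^\kappa$. The vectors $y_3,\dots,y_{\kappa+2}$ form a nearly orthonormal basis. By the four constraints, $y_1$ and $y_2$ have the same projection $y'=c_3y_3+c_4y_4$ onto the span of $y_3,y_4$, with $c_3,c_4$ bounded. In particular $\|y_2-y'\|=\|y_1-y'\|$. The vector $y_1-y'$ is orthogonal to $y_3$ and $y_4$, and
\[
 \ip{y_1-y'}{y_j}=Y_{1j}-c_3Y_{3j}-c_4Y_{4j}\qquad(j\ge5).
\]
Hence $\|y_1-y'\|=O(\|\B Y\|)$, and so
\[
 Y_{25}=\ip{y_2-y'}{y_5}+c_3Y_{35}+c_4Y_{45}=O(\|\B Y\|).
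\]

In the graph of $\Omega\cap\ker\B$, the vertices $1,3,4$ have degree $\kappa$ and the others have degree at most $3$. To obtain $X^\circ$, take $s=1/2$ and replace $x_5$ in the definition of $x_2$ by a unit vector in one further orthogonal direction. The resulting Gram matrix lies in $\Omega\cap\ker\B$. It is the direct sum of a fixed positive definite $4\times4$ matrix and an identity matrix.

(d) Let $\Omega$ consist of the matrices
\[
 \begin{pmatrix}1&0&x\\0&1&y\\x&y&1\end{pmatrix}\oplus I_{\kappa-2},\qquad x^2+y^2\le x.
\]
Here $\theta=1-\sqrt{x^2+y^2}$, so $\F$ is the single point $(x,y)=(1,0)$. Take $\B=0$, $\ell=y$, and the curve $(x,y)=(1-s^2,\,s\sqrt{1-s^2})$.
\end{proof}

The degenerate sets in (a) and (b) satisfy Propositions \ref{ball} and \ref{density}. The degenerate set in (c) satisfies Proposition \ref{block} for $\kappa\ge4$, and Proposition \ref{graph} once $\kappa$ exceeds an absolute constant. So the mean-square error bound is strictly weaker than calmness in each class.

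The inexact sets show that the limits $p\le\kappa$ and $p\le\beta\kappa$ cannot be raised, nor can the block order $\kappa$ when $\kappa\ge2$. They also show that $\kappa$ must grow at least linearly with $d$ in Proposition \ref{graph}, even when $r/\mu$ is bounded.

\section{Conclusions}

For smooth objectives, uniform exactness of the penalty \eqref{pen} is equivalent to a mean-square error bound. This condition is strictly weaker than the calmness assumed in \cite{BP}, and it survives side constraints on balls, density matrices and correlation matrices that destroy every Lipschitzian bound.

Two features of the calm case are not retained. Merely Lipschitz objectives must be excluded, and our threshold for a local solution depends on the radius within which it is optimal. For entries constrained on a graph, we have found the order of the required rank in terms of the degree when $r/\mu$ is bounded. The exact value, and the best dependence on $r/\mu$, remain open.

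\end{document}
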